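\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vT}{\mathbf{T}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\rp}{\mathrm{p}}
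\newcommand{\rg}{\mathrm{g}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\DeclareMathOperator*{\Min}{minimize}

\title{On the optimal linear rate of stochastic primal-dual algorithms\\ under independent sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a strongly convex function $g$ plus the average of $n\ge2$ blocks $f_j(\vx)+h_j(\vA_j\vx)$, where $f_j$ and $h_j$ are smooth and convex and all blocks obey the same bounds. After one initial pass, a method accesses one independently sampled block per iteration, through one gradient of $f_j$ and through $\vA_j$, $\vA_j^\top$ and the proximal operator of $h_j^*$. The best dimension-free linear rate $\rho$ of the mean squared distance to the solution has been known only up to a constant factor in $1-\rho$. We determine it exactly when the $f_j$ are absent, when the $h_j$ are absent, and, when both are present, under either of two explicit conditions. In all remaining cases we determine $1-\rho$ within the factor $1-1/n$. Without the $f_j$, the rate is $1-2/\big(n+\sqrt{n^2+(n-1)\kappa^2/(\kappa+1)}\,\big)$, where $\kappa$ is the condition number. For large $n$, therefore, no method of this kind improves on stochastic Chambolle--Pock as a $4/3$ larger product of stepsizes would. The upper bounds come from one base algorithm. The lower bounds come from a function on a tree and need no span assumption.
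\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the three-function problem with a finite-sum structure,
\begin{equation}\label{pb}
\Min_{\vx\in\RR^d}\ F(\vx)=g(\vx)+\frac1n\sum_{j=1}^n\big(L_ff_j(\vx)+L_hh_j(\vA_j\vx)\big),\qquad n\ge2.
\end{equation}
The function $g$ is proper, closed and $\mu$-strongly convex with $\mu>0$. The functions $f_j$ and $h_j$ are convex with $1$-Lipschitz gradients, and $\|\vA_j\|\le1$. The weights satisfy $L_f,L_h\ge0$ and $L:=L_f+L_h>0$, and we put $\kappa=L/\mu$. The unit constants are only a normalization: outer functions with $\ell$-Lipschitz gradients and operators of norm at most $\sigma$ correspond to $L_h=\ell\sigma^2$.

With the conjugate functions $h_j^*$, the problem has the saddle-point form
\[
\min_{\vx}\max_{\vs_1,\dots,\vs_n}\ g(\vx)+\frac1n\sum_{j=1}^n\Big(L_ff_j(\vx)+L_h\big(\dotp{\vA_j\vx,\vs_j}-h_j^*(\vs_j)\big)\Big),
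\]
and its unique solution $\vx^*$ satisfies
\begin{equation}\label{opt}
\vs_j^*=\nabla h_j(\vA_j\vx^*),\qquad -\frac1n\sum_{j=1}^n\big(L_f\nabla f_j(\vx^*)+L_h\vA_j^\top\vs_j^*\big)\in\partial g(\vx^*).
\end{equation}

For deterministic primal-dual algorithms, the classical stepsize conditions leave room for improvement. Li and Yan~\cite{LY} proved, for general convex problems, that Chambolle--Pock~\cite{CP} converges when the product of its stepsizes is below $4/3$ of the classical bound. They showed that this factor is tight, relaxed the condition for AFBA~\cite{LP}, and observed accelerations of up to $20$--$30\%$. Further results on enlarged stepsizes appear in~\cite{BUG,U,DY}.

When $n$ is large, it is usual to process one random block per iteration. The stochastic version of Chambolle--Pock is SPDHG~\cite{CERS}. Related accelerated methods include SPDC~\cite{ZX}, Point-SAGA~\cite{Def}, RPDG~\cite{LZ}, Katyusha~\cite{AZ}, and the methods of Zhou, So and Cheng~\cite{ZSC}, who improved several earlier constants. Table~\ref{table1} lists representative results on the factor $\rho$ by which the mean squared error decreases per block. The guarantee for SPDHG is any $1-\rho$ below
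\begin{equation}\label{spdhg}
\delta_{\mathrm{SPDHG}}(\kappa)=\frac{2}{n+\sqrt{n^2+n\kappa}}.
\end{equation}

\begin{table}[!ht]
\centering
\begin{tabular}{lll}
\hline
 & setting & $1-\rho$\\ \hline\hline
SPDHG~\cite{CERS} & $L_f=0$ & about $2/\sqrt{n\kappa}$\\
RPDG~\cite{LZ}, Katyusha~\cite{AZ} & $L_h=0$ & of order $1/\sqrt{n\kappa}$\\ \hline
limit for span methods, independent sampling~\cite{LZ} & $L_h=0$ & at most about $4/\sqrt{n\kappa}$\\
limit for randomized methods~\cite{WS} & gradient or proximal & $O(1/\sqrt{n\kappa})$\\ \hline
\end{tabular}
\caption{Known guarantees and limits for $\kappa\gg n$.}\label{table1}
\end{table}

The order $1/\sqrt{n\kappa}$ is thus settled. Results of this type cannot detect a gain like that of Li and Yan. Two questions remain: \textit{can any modification of stochastic Chambolle--Pock gain a constant factor, as the larger stepsize does in the deterministic case?} More generally, \textit{what is the best rate that a stochastic method can have on problem~\eqref{pb}?}

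For a single smooth function, the second question has an exact answer. The triple momentum method~\cite{VFL} has the optimal linear rate, and ITEM~\cite{TD} matches the lower bound of~\cite{DT} at every iteration. Exactly optimal methods with an additional proximal term are given in~\cite{JDR,UTDT}. For problems with a linear operator, recent accelerated methods and lower bounds are found in~\cite{SCR,LG}. To our knowledge, no exact rate has been obtained for randomly sampled blocks. The hard instances in~\cite{LZ,WS} are built from chains, and the chains of~\cite{LZ} leave the factor two seen in Table~\ref{table1}. We close this gap with a tree.

We use the following model. A \emph{method} knows $g$, $n$, $\mu$, $L_f$, $L_h$ and a starting point $\vx^0$. In an initial pass it receives $f_j(\vx^0)$, $\nabla f_j(\vx^0)$, $\nabla h_j(\vA_j\vx^0)$ and $\vA_j^\top\nabla h_j(\vA_j\vx^0)$ for all $j$. In iteration $k$ it accesses one block $i=i_k$. It may evaluate $(f_i,\nabla f_i)$ at one point. It may also apply $\vA_i$, $\vA_i^\top$ and $\prox_{\tau h_i^*}$, for any $\tau>0$, a number of times that is bounded independently of the dimensions. The order of these calls, the query points and the output $\vx^N$ are arbitrary measurable functions of the past and of a random seed. The \emph{worst-case error} of the method is the supremum of
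\[
\EE\|\vx^N-\vx^*\|^2\big/\|\vx^0-\vx^*\|^2
\]
over all problems~\eqref{pb}, in all dimensions, with $\vx^0\ne\vx^*$. \emph{Independent sampling} means that the $i_k$ are drawn independently from one fixed distribution. We denote by $\cE_N$ the infimum of the worst-case error over all such distributions and methods.

The answer is given by one rational function. For $m>0$ and $u,v\in[0,1]$, let
\begin{equation}\label{ratio}
R_m(u,v)=\frac{(n-1)u(1-u)+v(1-v)}{(U+v)(1+U)},\qquad U=m+(n-1)u.
\end{equation}
Define
\begin{equation}\label{thetas}
\theta_\rp=\max_{u}R_{n\mu/L}(u,0),\qquad \theta_\rg=\max_{u,v}R_{n\mu/L_f}(u,v),
\end{equation}
with $\theta_\rg=0$ if $L_f=0$. The subscripts stand for ``proximal'' and ``gradient''. Put
\[
\delta_\rp=\frac{1-\theta_\rp}{n},\qquad\delta_\rg=\frac{1-\theta_\rg}{n},\qquad\delta=\min\{\delta_\rp,\delta_\rg\}.
\]
We prove that, with positive constants $c$ and $C$ independent of $N$,
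\[
c\,(1-\delta)^N\le\cE_N\le C\Big(1-\frac{n-1}{n}\,\delta\Big)^N.
\]
The factor $(n-1)/n$ can be removed when $L_f=0$, when $L_h=0$, and more generally under either of the conditions~\eqref{condP} and~\eqref{condG}. In these cases $1-\delta$ is exactly the optimal rate. We also show that
\begin{equation}\label{closed}
\delta_\rp=\frac{2}{n+\sqrt{n^2+(n-1)\kappa^2/(\kappa+1)}},\qquad\qquad
\delta_\rg\sim\frac1n\sqrt{\frac{(3n+1)\mu}{L_f}}\quad(\mu\to0,\ L_f>0).
\end{equation}
Comparing the first formula with~\eqref{spdhg} answers the first question in the negative for large $n$.

Methods that make repeated full passes, such as Katyusha, and methods that reshuffle do not use independent sampling. For arbitrary rules of choosing the blocks we prove the weaker lower bound $c\,\theta_\rp^{2N/n}$, and we do not claim that it is attained.

Throughout, $\prox_{\tau g}(\vx)$ is the minimizer of $g(\vy)+\|\vy-\vx\|^2/(2\tau)$. We use the fact~\cite[Theorem~2.1.5]{Nes} that a convex function $\phi$ with $1$-Lipschitz gradient satisfies
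\begin{equation}\label{interp}
\phi(\vy)\ge\phi(\vx)+\dotp{\nabla\phi(\vx),\vy-\vx}+\tfrac12\|\nabla\phi(\vy)-\nabla\phi(\vx)\|^2\qquad\text{for all }\vx,\vy.
\end{equation}

Section~\ref{sec:algo} presents the base algorithm and relates it to earlier ones. Section~\ref{sec:conv} proves its convergence, then the lower bounds, and then combines the two.

\section{The Base Algorithm}\label{sec:algo}
The algorithm has three free parameters, $\theta\in(0,1)$ and $u_f,u_h\in[0,(1-\theta)/2)$. Define the functions
\[
b(\theta,u)=\frac{(1-\theta-2u)^2}{4\theta}-u^2,\qquad S(\theta,u)=\frac{(1-\theta+2u)^2}{4(4-\theta)}.
\]
Set $\rho=1-(1-\theta)/n$ and $\gamma=(1-\rho)/(2\rho)$. For $t\in\{f,h\}$, set
\[
\eta_t=\frac{1-\theta-2u_t}{2\theta},\qquad \omega_t=\frac{L_t}{1-2u_t},\qquad c_t=\gamma(1-2u_t),\qquad b_t=b(\theta,u_t)=\theta\eta_t^2-u_t^2.
\]
Let $\beta=\theta\eta_f+2u_f$ and $S=S(\theta,u_f)=\beta^2/(4-\theta)$. Finally, let
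\begin{equation}\label{as}
\begin{aligned}
a_0&=n\mu-\textstyle\sum_t\omega_t(b_t+nu_t^2),&\qquad a_1&=a_0+\omega_hb_h,\\
a_2&=a_1+\omega_fb_f=n\mu-n\textstyle\sum_t\omega_tu_t^2,& a_3&=n\mu/\rho-n\textstyle\sum_t\omega_t(u_t-c_t)^2.
\end{aligned}
\end{equation}
These four numbers will be the weights of the primal error at the four stages of an iteration. We call the parameters \emph{admissible} if
\begin{equation}\label{adm}
b_h\ge0,\qquad a_0\ge0,\qquad a_1\ge\omega_fS.
\end{equation}

Since $n\rho=n-1+\theta$, substitution gives
\begin{equation}\label{ids}
\theta(\eta_t+u_t-c_t)=(n-1)c_t,\qquad \omega_tc_t=\gamma L_t,\qquad b_f+S=\frac{\theta(2\eta_f+u_f)^2}{4-\theta}>0.
\end{equation}
With $e=u_t-c_t$, the first identity reads $\theta\eta_t-(n-1)u_t=-n\rho e$. Hence
\[
\frac{n\rho(n-1)c_t^2}{\theta}=\theta(\eta_t+e)^2+(n-1)(u_t-e)^2=b_t+nu_t^2-n\rho e^2,
\]
and therefore
\begin{equation}\label{a3}
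\rho a_3=a_0+\sum_t\omega_t\frac{n\rho(n-1)c_t^2}{\theta}.
\end{equation}
For admissible parameters, \eqref{ids} and~\eqref{a3} show that $a_2\ge0$ and $a_3>0$. We can then define
\[
\lambda=\frac{a_2+\sqrt{a_2a_3}}{n\gamma},\qquad r=\frac{1}{\lambda+L_fu_f+L_hu_h}.
\]
The last denominator is positive, because $a_2=n\mu$ when $L_fu_f+L_hu_h=0$.

Suppose for now that
\begin{equation}\label{iso}
\vA_j^\top\vA_j=\vI\qquad\text{for all }j.
\end{equation}
Section~\ref{sec:lift} removes this assumption. The state consists of $\vx$ and of $(\vz_j,\vp_j,\vw_j)$ for each block. Initially,
\[
\vx=\vw_j=\vx^0,\qquad \vz_j=\nabla h_j(\vA_j\vx^0)-(u_h-c_h)\vA_j\vx^0,\qquad \vp_j=\nabla f_j(\vx^0)-(u_f-c_f)\vx^0.
\]
One iteration draws $i$ uniformly from $\{1,\dots,n\}$, independently of the past, and computes
\begin{subequations}\label{algo}
\begin{align}
\hat\vz&=\vz_i+\tfrac{(n-1)c_h}{\theta}\vA_i\vx,\qquad \hat\vp=\vp_i+\tfrac{(n-1)c_f}{\theta}\vx,\label{it:a}\\
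\bar\vz_j&=\vz_j-c_h\vA_j\vx,\qquad\bar\vp_j=\vp_j-c_f\vx,\qquad\vw_j^+=\vw_j\qquad(j\ne i),\label{it:b}\\
\vs&=\prox_{\eta_hh_i^*}(\hat\vz),\qquad\vq=(\hat\vz-\vs)/\eta_h,\qquad\bar\vz_i=\vs-u_h\vq,\label{it:c}\\
\vx_1&=\vx+\tfrac{\omega_hb_h}{a_1}(\vA_i^\top\vq-\vx),\label{it:d}\\
\vw_i^+&=\theta\big(\vw_i-\nabla f_i(\vw_i)+\hat\vp\big)+\beta\vx_1,\qquad\vG=\nabla f_i(\vw_i^+),\label{it:e}\\
\bar\vp_i&=(1-\tfrac\theta2)\vG+\tfrac\theta2\hat\vp-\tfrac\beta2\vx_1,\qquad
\vx_2=\vx_1+\tfrac{\omega_f\theta(2\eta_f+u_f)}{2a_2}(\hat\vp-\vG-\eta_f\vx_1),\label{it:f}\\
\vy&=\prox_{rg}\Big(r\lambda\vx_2-\tfrac rn\textstyle\sum_j(L_f\bar\vp_j+L_h\vA_j^\top\bar\vz_j)\Big),\label{it:g}\\
\vx^+&=\vy+\sqrt{a_2/a_3}\,(\vy-\vx_2),\qquad\vz_j^+=\bar\vz_j+c_h\vA_j\vy,\qquad\vp_j^+=\bar\vp_j+c_f\vy\qquad(\text{all }j).\label{it:h}
\end{align}
\end{subequations}
If $a_1$ or $a_2$ vanishes, so does the corresponding numerator, and we read the fraction as $0$. The gradient $\nabla f_i(\vw_i)$ is stored from the previous visit to block $i$. The variables $\vz_j$ can be dropped when $L_h=0$, and $\vp_j,\vw_j$ can be dropped when $L_f=0$.

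\subsection{General Linear Operators}\label{sec:lift}
We use a lifting of the kind introduced by O'Connor and Vandenberghe~\cite{OV}. Given $\|\vA_j\|\le1$, let
\[
\widetilde\vA_j=\begin{bmatrix}\vA_j\\(\vI-\vA_j^\top\vA_j)^{1/2}\end{bmatrix},\qquad \widetilde h_j(\vq,\vq')=h_j(\vq).
\]
This leaves $F$ unchanged, $\widetilde h_j$ has a $1$-Lipschitz gradient, and $\widetilde\vA_j$ satisfies~\eqref{iso}.

The square root is never computed. Every dual vector of block $j$ in~\eqref{algo} has the form $\vz=(\vs,\vzero)+\widetilde\vA_j\vy$, and we store it as $(\vs,\vA_j^\top\vs,\vy)$. Adding a multiple of $\widetilde\vA_j\vx$ changes only the last entry. Moreover,
\[
\widetilde\vA_j^\top\vz=\vA_j^\top\vs+\vy,\qquad \prox_{\eta\widetilde h_j^*}(\vz)=\big(\prox_{\eta h_j^*}(\vs+\vA_j\vy),\vzero\big).
\]
An iteration therefore uses each of $\vA_i$, $\prox_{\eta_hh_i^*}$, $\vA_i^\top$, $\nabla f_i$ and $\prox_{rg}$ once. The shifts in~\eqref{it:b} and~\eqref{it:h} are common to the blocks and can be stored once, and the sum in~\eqref{it:g} can be updated incrementally. The number of vector operations per iteration is then independent of $n$. The memory is a fixed number of vectors per block.

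\subsection{Connection with SPDHG}\label{sec:spdhg}
Let $L_f=0$ and $u_h=0$. Condition~\eqref{adm} becomes $L(1-\theta)^2\le4n\mu\theta$, and equality gives $1-\rho=\delta_{\mathrm{SPDHG}}(\kappa)$. This choice thus recovers the rate of~\cite{CERS}, although the iterates differ. The optimal rate requires $u_h>0$. Step~\eqref{it:c} is then a weighted reflection. Weighted reflections are also used in the deterministic Peaceman--Rachford method of~\cite{BR}.

\subsection{Connection with AFBA and Triple Momentum}
The order of the steps is that of the base algorithm of Li and Yan~\cite{LY}, which is equivalent to AFBA. A dual proximal step is followed by a primal correction through $\vA_i^\top$, by a gradient evaluation that uses the corrected point, and by a proximal step for $g$. This order matters here. The dual step raises the primal weight from $a_0$ to $a_1$, and the gradient step can use the increase, as the last inequality in~\eqref{adm} shows.

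The gradient step is analyzed with the potential known from triple momentum and ITEM~\cite{VFL,TD}. Potentials of this type were applied to finite sums in~\cite{ZSC}. Setting $n=1$ in~\eqref{thetas} gives $\theta_\rg=\big(1-\sqrt{\mu/(L_f+\mu)}\big)^2$, which is the rate of triple momentum for the squared distance.

\section{Convergence Analysis}\label{sec:conv}
\subsection{Convergence under Admissible Parameters}
In this subsection the parameters are admissible, and by Section~\ref{sec:lift} we may assume~\eqref{iso}.

\begin{lemma}[Optimality]\label{lem:fix}
For every $i$, the state
\[
\vx=\vw_j=\vx^*,\qquad\vz_j=\vs_j^*-(u_h-c_h)\vA_j\vx^*,\qquad\vp_j=\nabla f_j(\vx^*)-(u_f-c_f)\vx^*
\]
is a fixed point of~\eqref{algo}.
\end{lemma}
\begin{proof}
By~\eqref{ids}, we have $\hat\vz=\vs_i^*+\eta_h\vA_i\vx^*$ and $\hat\vp=\nabla f_i(\vx^*)+\eta_f\vx^*$. Hence $\vs=\vs_i^*$, $\vq=\vA_i\vx^*$ and $\vx_1=\vx^*$. Since $\theta+\theta\eta_f+\beta=1$, we get $\vw_i^+=\vx^*$ and then $\vx_2=\vx^*$. For all $j$, including $j=i$,
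\[
\bar\vz_j=\vs_j^*-u_h\vA_j\vx^*,\qquad\bar\vp_j=\nabla f_j(\vx^*)-u_f\vx^*.
\]
Now~\eqref{opt} and the definition of $r$ give $\vy=\vx^*$, and~\eqref{it:h} restores the state.
\end{proof}

The iteration consists of linear relations together with relations in the graphs of $\nabla f_i$, $\nabla h_i$ and $\partial g$. The differences between its variables and their values in Lemma~\ref{lem:fix} therefore obey the same iteration with these graphs translated. So we may assume that
\[
\vx^*=\vzero,\qquad f_j(\vzero)=0,\qquad\nabla f_j(\vzero)=\vzero,\qquad\nabla h_j(\vzero)=\vzero,\qquad\vzero\in\partial g(\vzero).
\]
Let $D_j(\vw)=f_j(\vw)-\frac12\|\nabla f_j(\vw)\|^2$, which is nonnegative by~\eqref{interp}. Define
\[
E_j(\vz,\vp,\vw)=\omega_h\|\vz\|^2+\omega_f\|\vp\|^2+\omega_fD_j(\vw),\qquad
\Phi=a_3\|\vx\|^2+\sum_jE_j(\vz_j,\vp_j,\vw_j).
\]

\begin{lemma}[Fundamental equality]\label{lem:eq}
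For each $i$, with the vectors in~\eqref{it:a} and~\eqref{it:b}, let
\[
\Psi_i=a_0\|\vx\|^2+\theta E_i(\hat\vz,\hat\vp,\vw_i)+\sum_{j\ne i}E_j(\bar\vz_j,\bar\vp_j,\vw_j).
\]
Then $\frac1n\sum_i\Psi_i=\rho\,\Phi$.
\end{lemma}
\begin{proof}
Block $j$ is selected with probability $1/n$. By~\eqref{iso},
\[
\frac\theta n\Big\|\vz_j+\frac{(n-1)c_h}{\theta}\vA_j\vx\Big\|^2+\frac{n-1}{n}\|\vz_j-c_h\vA_j\vx\|^2
=\rho\|\vz_j\|^2+\frac{\rho(n-1)c_h^2}{\theta}\|\vx\|^2,
\]
since the inner products cancel. The same identity holds for $\vp_j$ with $c_f$. The term $\omega_fD_j(\vw_j)$ receives the weight $(\theta+n-1)/n=\rho$. Summing over $j$ and using~\eqref{a3} proves the claim.
\end{proof}

The next lemma treats the three nonlinear steps.

\begin{lemma}\label{lem:steps}
For every $i$, we have
\begin{align}
a_1\|\vx_1\|^2+\omega_h\|\bar\vz_i\|^2&\le a_0\|\vx\|^2+\theta\omega_h\|\hat\vz\|^2,\label{step:h}\\
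a_2\|\vx_2\|^2+\omega_f\big(\|\bar\vp_i\|^2+D_i(\vw_i^+)\big)&\le a_1\|\vx_1\|^2+\theta\omega_f\big(\|\hat\vp\|^2+D_i(\vw_i)\big),\label{step:f}\\
\Phi^+&\le a_2\|\vx_2\|^2+\textstyle\sum_jE_j(\bar\vz_j,\bar\vp_j,\vw_j^+).\label{step:g}
\end{align}
\end{lemma}
\begin{proof}
\textit{The dual step.} By~\eqref{it:c}, $\vs=\nabla h_i(\vq)$. Adding two instances of~\eqref{interp} gives $\dotp{\vs,\vq}\ge\|\vs\|^2$. Since $2(\theta\eta_h+u_h)=1-\theta$,
\[
\theta\|\vs+\eta_h\vq\|^2-\|\vs-u_h\vq\|^2-b_h\|\vq\|^2=(1-\theta)\big(\dotp{\vs,\vq}-\|\vs\|^2\big)\ge0.
\]
Also $a_1\vx_1=a_0\vx+\omega_hb_h\vA_i^\top\vq$, where the two weights are nonnegative and sum to $a_1$. Hence $a_1\|\vx_1\|^2\le a_0\|\vx\|^2+\omega_hb_h\|\vq\|^2$, and~\eqref{step:h} follows.

\textit{The gradient step.} Apply~\eqref{interp} to $f_i$ with base point $\vw_i^+$, once at $\vw_i$ and once at $\vzero$:
\[
D_i(\vw_i)-D_i(\vw_i^+)\ge\dotp{\vG,\vw_i-\nabla f_i(\vw_i)-\vw_i^++\vG},\qquad -D_i(\vw_i^+)\ge\dotp{\vG,\vG-\vw_i^+}.
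\]
Combining these with weights $\theta$ and $1-\theta$, and using~\eqref{it:e}, gives
\[
\theta D_i(\vw_i)-D_i(\vw_i^+)\ge\dotp{\vG,\vG-\theta\hat\vp-\beta\vx_1}.
\]
Comparison of the six coefficients verifies the identity
\[
\theta\|\hat\vp\|^2+S\|\vx_1\|^2+\dotp{\vG,\vG-\theta\hat\vp-\beta\vx_1}
=\|\bar\vp_i\|^2+\frac{\theta(4-\theta)}{4}\Big\|\hat\vp-\vG+\frac{\beta}{4-\theta}\vx_1\Big\|^2.
\]
By~\eqref{ids}, the last term equals $(b_f+S)\|\widetilde\vx\|^2$, where
\[
\widetilde\vx=\vx_1+\frac{4-\theta}{2(2\eta_f+u_f)}(\hat\vp-\vG-\eta_f\vx_1).
\]
Step~\eqref{it:f} gives $a_2\vx_2=(a_1-\omega_fS)\vx_1+\omega_f(b_f+S)\widetilde\vx$, with nonnegative weights that sum to $a_2$. Thus
\[
a_2\|\vx_2\|^2\le(a_1-\omega_fS)\|\vx_1\|^2+\omega_f(b_f+S)\|\widetilde\vx\|^2,
\]
and~\eqref{step:f} follows.

\textit{The primal step.} Put $\bar\vG=\frac1n\sum_j(L_f\bar\vp_j+L_h\vA_j^\top\bar\vz_j)$ and $\bar u=L_fu_f+L_hu_h$. By~\eqref{it:g}, the vector $\lambda(\vx_2-\vy)-\bar u\vy-\bar\vG$ belongs to $\partial g(\vy)$. Strong monotonicity of $\partial g$ gives
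\[
\dotp{\bar\vG,\vy}\le\lambda\dotp{\vx_2-\vy,\vy}-(\mu+\bar u)\|\vy\|^2.
\]
From $\omega_tc_t=\gamma L_t$ and $1/\rho=1+2\gamma$ we get $a_3-a_2=2n\gamma(\mu+\bar u)-n\sum_t\omega_tc_t^2$. The change of $\sum_jE_j$ in step~\eqref{it:h} is therefore
\begin{align*}
2n\gamma\dotp{\bar\vG,\vy}+n\sum_t\omega_tc_t^2\|\vy\|^2
&\le2(a_2+\sqrt{a_2a_3})\dotp{\vx_2-\vy,\vy}-(a_3-a_2)\|\vy\|^2\\
&=a_2\|\vx_2\|^2-a_3\|\vx^+\|^2.
\end{align*}
The last equality uses $\sqrt{a_3}\,\vx^+=\sqrt{a_3}\,\vy-\sqrt{a_2}\,(\vx_2-\vy)$. This proves~\eqref{step:g}.
\end{proof}

\begin{theorem}\label{thm:upper}
If the parameters satisfy~\eqref{adm}, then on every problem~\eqref{pb} and for every $N\ge0$, the base algorithm satisfies
\[
\EE\|\vx^N-\vx^*\|^2\le\Big(1+\frac{3n(\omega_f+\omega_h)}{a_3}\Big)\Big(1-\frac{1-\theta}{n}\Big)^N\|\vx^0-\vx^*\|^2.
\]
\end{theorem}
\begin{proof}
Adding the inequalities of Lemma~\ref{lem:steps} gives $\Phi^+\le\Psi_i$. Lemma~\ref{lem:eq} then yields $a_3\EE\|\vx^N\|^2\le\EE\Phi^N\le\rho^N\Phi^0$. Both $u_t$ and $c_t$ lie in $[0,1/2]$, so initially $\|\vz_j\|,\|\vp_j\|\le\frac32\|\vx^0\|$. Also $D_j(\vx^0)\le\frac12\|\vx^0\|^2$. Hence $\Phi^0\le(a_3+3n(\omega_f+\omega_h))\|\vx^0\|^2$.
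\end{proof}

\subsection{Choice of the Parameters}
Let $(u_\rp,0)$ and $(u_\rg,v_\rg)$ be maximizers in~\eqref{thetas}. We treat two cases together:
\[
\begin{array}{lll}
\text{case p:}&\bar L=L,&(\theta,u,v)=(\theta_\rp,u_\rp,0);\\
\text{case g (when $L_f>0$):}&\bar L=L_f,&(\theta,u,v)=(\theta_\rg,u_\rg,v_\rg).
\end{array}
\]
In both, $m=n\mu/\bar L$ and $U=m+(n-1)u$.

\begin{lemma}\label{lem:par}
In both cases, $0<\theta<1$ and $0<u<(1-\theta)/2$. In case \textup{p},
\[
b(\theta,u)+nu^2=m(1-2u),\qquad b(\theta,u)\ge0,
\]
and $\delta_\rp$ is given by~\eqref{closed}. In case \textup{g},
\[
b(\theta,u)+nu^2+S(\theta,u)=m(1-2u).
\]
\end{lemma}
\begin{proof}
The numerator in~\eqref{ratio} is smaller than $U+v$, so $0<\theta(1+U)<1$. Let $H$ be this numerator minus $\theta$ times the denominator. The point $(u,v)$ maximizes $H$ over the relevant domain, with value $0$, and
\[
\partial_uH=(n-1)\big(1-2u-\theta(1+2U+v)\big),\qquad\partial_vH=1-2v-\theta(1+U).
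\]
These derivatives would be negative at $u=1$ and at $v=1$, respectively, so $u,v<1$. In case g, $v=0$ would give $\partial_vH>0$, so there $\partial_vH=0$. In both cases $v\,\partial_vH=0$, and $H=0$ becomes
\begin{equation}\label{H0}
(n-1)u(1-u)+v^2=\theta U(1+U).
\end{equation}
Suppose that $u=0$. Then~\eqref{H0} gives $0<\theta U<v$. So we are in case g and $\partial_uH=(n-1)(2v-\theta U-\theta v)>0$, a contradiction. Therefore $u>0$ and
\begin{equation}\label{foc}
1-2u=\theta(1+2U+v),\qquad\text{and in case g also}\qquad1-2v=\theta(1+U).
\end{equation}
In particular, $(1-\theta-2u)/(2\theta)=U+v/2>0$. Using $m=U-(n-1)u$, \eqref{foc} and~\eqref{H0}, we obtain
\begin{equation}\label{key}
m(1-2u)=\theta U(U+v)+v^2+(n-1)u^2=b(\theta,u)+nu^2+\frac{(4-\theta)v^2}{4}.
\end{equation}
In case p the last term vanishes. In case g, \eqref{foc} gives $1-\theta+2u=(4-\theta)v$, so the last term is $S(\theta,u)$.

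It remains to finish case p. With $X=1-2u=\theta(1+2U)$, equation~\eqref{H0} and the definition of $U$ read
\[
X^2=\frac{n-1+\theta}{n-1+1/\theta},\qquad X\,(n-1+1/\theta)=n+2m.
\]
As $n\ge2$, the first equation implies $X^2\ge\theta$. Hence $b(\theta,u)=(1-\theta)(X^2-\theta)/(4\theta)\ge0$. Eliminating $X$ gives $(n-1)(1-\theta)^2/\theta=4m(n+m)$. Solving for $1-\theta$ with $m=n/\kappa$ yields the formula for $\delta_\rp$.
\end{proof}

The two conditions announced in the introduction are
\begin{align}
&L_f\,S(\theta_\rp,u_\rp)\le L_h\,b(\theta_\rp,u_\rp),\label{condP}\\
&L_f>0\quad\text{and}\quad(1-2u_\rg)\,L_h\,b(\theta_\rg,0)\le L_f\,S(\theta_\rg,u_\rg).\label{condG}
\end{align}
The first holds when $L_f=0$, and the second holds when $L_h=0$.

\begin{corollary}\label{cor:par}
The following parameters are admissible.
\begin{enumerate}
\item Under~\eqref{condP}: $\theta=\theta_\rp$ and $u_f=u_h=u_\rp$. The rate is $1-\delta_\rp$.
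\item Under~\eqref{condG}: $\theta=\theta_\rg$, $u_f=u_\rg$ and $u_h=0$. The rate is $1-\delta_\rg$.
\item Always: $\theta=1-(n-1)\delta$ and $u_f=u_h=0$. The rate is $1-\frac{n-1}{n}\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
1. Lemma~\ref{lem:par} gives $b_h\ge0$ and $a_0=0$. The inequality $a_1\ge\omega_fS$ is~\eqref{condP}.

2. Here $b_h=b(\theta_\rg,0)>0$, and Lemma~\ref{lem:par} gives $a_1=\omega_fS$. The inequality $a_0\ge0$ is~\eqref{condG}.

3. Write $\bar\theta=1-(n-1)\delta$. We must show that
\[
L\,b(\bar\theta,0)\le n\mu,\qquad L_f\big(b(\bar\theta,0)+S(\bar\theta,0)\big)\le n\mu.
\]
Take $(\theta,u)$ from case p or g, and let $\theta'=1-\frac{n-1}{n}(1-\theta)$. Then $\theta\le\theta'\le\bar\theta$. The functions $b(\cdot,0)$ and $S(\cdot,0)$ decrease on $(0,1)$. By the Cauchy--Schwarz inequality,
\[
b(\theta,u)+nu^2=\frac{(1-\theta-2u)^2}{4\theta}+(n-1)u^2\ge\frac{(1-\theta)^2}{4\big(\theta+\frac1{n-1}\big)}=\frac{n}{n-1}\,b(\theta',0)\ge b(\bar\theta,0).
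\]
Also $S(\theta,u)\ge S(\bar\theta,0)$. The two required inequalities now follow from Lemma~\ref{lem:par}.
\end{proof}

\subsection{Tightness of the Rate}
We now build a hard problem from the same numbers $(\theta,u,v)$. Fix case p or g, and put $V=U+v$.

Consider the tree of finite words over $\{1,\dots,n\}$. Its root is the empty word $\emptyset$, and the children of a word $\alpha$ are the words $\alpha j$. Call $\alpha j$ a \emph{repetition} if $\alpha$ ends in $j$. Let $w_{\alpha j}=v$ for a repetition and $w_{\alpha j}=u$ otherwise. Define $\xi_\alpha\ge0$ by
\begin{equation}\label{xi}
\xi_\emptyset=1,\qquad\xi_{\alpha j}^2=\frac{w_{\alpha j}(1-w_{\alpha j})}{V(1+U)}\,\xi_\alpha^2.
\end{equation}
Since $\theta=R_m(u,v)$, we have
\begin{equation}\label{mass}
\sum_j\xi_{\alpha j}^2=\theta\,\xi_\alpha^2\qquad\text{for }\alpha\ne\emptyset.
\end{equation}

Fix a depth $K$ and orthonormal vectors $\ve_\alpha\in\RR^d$ for the words of length $|\alpha|\le K$. Set $\ve_\alpha=\vzero$ for $|\alpha|=K+1$. For $|\alpha|\le K$, define the affine functions
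\[
\ell_{\alpha j}(\vx)=w_{\alpha j}\xi_\alpha\dotp{\ve_\alpha,\vx}-V\xi_{\alpha j}\dotp{\ve_{\alpha j},\vx}-
\begin{cases}vV\xi_\alpha^2&\text{if $\alpha j$ is a repetition},\\0&\text{otherwise}.\end{cases}
\]
For $\varepsilon\in[0,1]$, let
\begin{equation}\label{hard}
\varphi_j(\vx)=\sum_{|\alpha|\le K}\max\big\{\ell_{\alpha j}(\vx),\ \varepsilon(1+\|\vx\|)\big\},\qquad
\phi_j(\vx)=\min_{\vy}\ \varphi_j(\vy)+\tfrac12\|\vx-\vy\|^2.
\end{equation}
The Moreau envelope $\phi_j$ is convex, and its gradient $\vx-\prox_{\varphi_j}(\vx)$ is $1$-Lipschitz. The hard problem has
\[
\vx^0=\vzero,\qquad g(\vx)=\frac\mu2\|\vx\|^2-(\mu+\bar Lu)\dotp{\ve_\emptyset,\vx},\qquad f_j=\phi_j,\qquad\vA_j=\vI,
\]
with $h_j=\phi_j$ in case p and $h_j=0$ in case g. In both cases the objective is $F_\varepsilon=g+\frac{\bar L}{n}\sum_j\phi_j$. Below, $B$ denotes constants that may depend on $K$, $n$, $\mu$ and $\bar L$, but not on $d$, $\varepsilon$ or the choice of the $\ve_\alpha$.

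\begin{lemma}[Solution of the hard problem]\label{lem:sol}
The minimizer of $F_0$ is $\vx^\circ=\sum_{|\alpha|\le K}\xi_\alpha\ve_\alpha$. The minimizer $\vx^*$ of $F_\varepsilon$ satisfies $\|\vx^*-\vx^\circ\|^2\le B\varepsilon$.
\end{lemma}
\begin{proof}
Let $\varepsilon=0$, $\vs_j=\sum_{|\alpha|\le K}\nabla\ell_{\alpha j}$ and $\vy_j=\vx^\circ-\vs_j$. The coefficient of $\ve_\alpha$ in $\vs_j$ is $-U\xi_\alpha$ if $\alpha$ ends in $j$, and $u\xi_\alpha$ otherwise. In $\vy_j$ it is $(1+U)\xi_\alpha$ or $(1-u)\xi_\alpha$, respectively. Since $v(1+U)-vV=v(1-v)$, we get for $|\alpha|<K$, whether or not $\alpha j$ is a repetition,
\[
\ell_{\alpha j}(\vy_j)=w_{\alpha j}(1-w_{\alpha j})\xi_\alpha^2-V(1+U)\xi_{\alpha j}^2=0.
\]
For $|\alpha|=K$ the negative term is absent, so $\ell_{\alpha j}(\vy_j)\ge0$. Hence $\vs_j\in\partial\varphi_j(\vy_j)$, which means that $\nabla\phi_j(\vx^\circ)=\vs_j$. The coefficient of $\ve_\alpha$ in $\frac{n}{\bar L}\nabla F_0(\vx^\circ)$ is then $(m-U+(n-1)u)\xi_\alpha=0$ for $\alpha\ne\emptyset$. At the root it is $m-(m+nu)+nu=0$. So $\vx^\circ$ minimizes $F_0$.

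For $\varepsilon>0$ we have $F_0\le F_\varepsilon$. Taking $\vy=\vy_j$ in~\eqref{hard} shows that $F_\varepsilon(\vx^\circ)\le F_0(\vx^\circ)+B\varepsilon$. Thus
\[
\frac\mu2\|\vx^*-\vx^\circ\|^2\le F_0(\vx^*)-F_0(\vx^\circ)\le F_\varepsilon(\vx^\circ)-F_0(\vx^\circ)\le B\varepsilon.\qedhere
\]
\end{proof}

Given the indices $i_1,i_2,\dots$, let $\cS_0=\{\emptyset\}$ and $\cS_k=\cS_{k-1}\cup\{\alpha i_k:\alpha\in\cS_{k-1}\}$. Thus $\cS_k$ is the set of subsequences of $i_1\cdots i_k$. Let
\[
M_k=\sum_{\alpha\notin\cS_k}\xi_\alpha^2,
\]
where the sum runs over the infinite tree. By~\eqref{mass} and Lemma~\ref{lem:par}, $0<M_0<\infty$. The next lemma shows that a method can learn only the directions in $\cS_k$. Hiding directions by a random rotation and a small threshold is the technique of Woodworth and Srebro~\cite{WS}. The threshold in~\eqref{hard} grows with $\|\vx\|$, so the queries need not be bounded.

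\begin{lemma}[Unrevealed directions]\label{lem:info}
Suppose that the indices used by a method satisfy $\EE M_N\ge\underline M$, whatever answers the oracles return. Then its worst-case error after $N$ iterations is at least $\underline M/(1+M_0)$.
\end{lemma}
\begin{proof}
Take $K>N$ and $\varepsilon>0$. Draw the $\ve_\alpha$ as a uniformly random orthonormal family in $\RR^d$, and let $\nu$ be their number. Each $\varphi_j$ is minimized at $\vzero$, with value $\nu\varepsilon$. So the initial pass carries no information, and $g$ reveals only $\ve_\emptyset$.

Every other nontrivial call for block $i$ can be answered from a point $\vy=\prox_{\tau\varphi_i}(\vx)$ and the value $\varphi_i(\vy)$. For $(\phi_i,\nabla\phi_i)$ we use $\tau=1$. For the dual step we use
\[
\prox_{\eta\phi_i^*}(\vz)=\frac{\vz-\eta\,\prox_{(1+1/\eta)\varphi_i}(\vz/\eta)}{1+\eta}.
\]
In case g there is at most one such call per iteration, and it has $\tau=1$.

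\textit{A simulated run.} In iteration $k$, with $i=i_k$, answer the calls using a function $\varphi^k$ in place of $\varphi_i$. It is obtained by replacing each term with $\alpha i\notin\cS_k$ by $\varepsilon(1+\|\vx\|)$. Then $\varphi^k\le\varphi_i$, and $\varphi^k$ involves only the $\ve_\alpha$ with $\alpha\in\cS_k$. The simulated run up to the end of iteration $k$, including any indices chosen by the method, is therefore determined by these vectors, the seed and the random draws of the indices. Given these data, each remaining $\ve_\alpha$ is uniform on the unit sphere of a subspace of dimension at least $d-\nu$. For a vector $\vy$ determined by the same data and any $\varepsilon'>0$, Markov's inequality shows that
\begin{equation}\label{orth}
|\dotp{\ve_\alpha,\vy}|\le\varepsilon'\|\vy\|
\end{equation}
fails with probability at most $1/(\varepsilon'^2(d-\nu))$.

Let $\mathcal G$ be the event that~\eqref{orth} holds in the simulated run for all of the following:
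\begin{itemize}
\item every proximal point of iteration $k$ and every $\alpha\notin\cS_k$;
\item in case g, the query point of iteration $k$ and every $\alpha\notin\cS_{k-1}$;
\item the output and every $\alpha\notin\cS_N$.
\end{itemize}
The number of conditions is bounded independently of $d$. So the probability of $\mathcal G$ tends to $1$ as $d\to\infty$.

\textit{The simulated and true runs agree on $\mathcal G$.} Consider a call in iteration $k$, with $\vy=\prox_{\tau\varphi^k}(\vx)$. We claim that
\begin{equation}\label{inactive}
\ell_{\alpha i}(\vy)\le B\varepsilon'(1+\|\vy\|)\qquad\text{whenever }\alpha i\notin\cS_k.
\end{equation}
Here necessarily $\alpha\notin\cS_{k-1}$. If $\alpha\notin\cS_k$, the claim follows directly from~\eqref{orth}. Otherwise $\alpha\in\cS_k\setminus\cS_{k-1}$, so $\alpha$ ends in $i$ and $\alpha i$ is a repetition. In case p this gives $\ell_{\alpha i}=0$.

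In case g we have $\vx-\vy\in\partial\varphi^k(\vy)$, and $\ell_\alpha$ is the only affine piece of $\varphi^k$ that involves $\ve_\alpha$. For $\vy\ne\vzero$ it follows that
\[
\dotp{\ve_\alpha,\vx-\vy}=-\chi V\xi_\alpha+\chi'\dotp{\ve_\alpha,\vy}\qquad\text{for some }\chi\in[0,1],\ \chi'\ge0.
\]
Thus $\dotp{\ve_\alpha,\vy}\le V\xi_\alpha+\varepsilon'\|\vx\|$, which is also true for $\vy=\vzero$. The constant term of $\ell_{\alpha i}$ cancels the contribution of $V\xi_\alpha$, so
\[
\ell_{\alpha i}(\vy)\le v\xi_\alpha\varepsilon'\|\vx\|+V\xi_{\alpha i}\varepsilon'\|\vy\|.
\]
Since $\varphi^k$ is $B$-Lipschitz, $\|\vx\|\le\|\vy\|+B$. This proves~\eqref{inactive}.

Choose $\varepsilon'\le\varepsilon$ so small that $B\varepsilon'\le\varepsilon$ in~\eqref{inactive}. Then $\varphi^k(\vy)=\varphi_i(\vy)$. Together with $\varphi^k\le\varphi_i$, this shows that $\vy=\prox_{\tau\varphi_i}(\vx)$. By induction over the calls, the two runs coincide on $\mathcal G$.

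\textit{The error.} By~\eqref{mass}, the words longer than $K$ contribute $M_0\theta^K$ to $M_N$. Project $\vx^N-\vx^\circ$ onto the span of the $\ve_\alpha$ with $\alpha\notin\cS_N$. On $\mathcal G$ this gives
\[
\sqrt{M_N-M_0\theta^K}\le\|\vx^N-\vx^\circ\|+\varepsilon\sqrt\nu\,\|\vx^N\|\le(1+B\varepsilon)\|\vx^N-\vx^*\|+B\sqrt\varepsilon,
\]
where we used Lemma~\ref{lem:sol}. Moreover, $\|\vx^*\|\le\sqrt{1+M_0}+B\sqrt\varepsilon$. The worst-case error is at least the average of the error ratio over the random family. Since $M_N\le M_0$, letting $d\to\infty$, then $\varepsilon\to0$, and then $K\to\infty$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $n,\mu,L_f,L_h$, such that the following hold for all $N\ge0$.
\begin{enumerate}
\item Every method with independent sampling has worst-case error at least $c\,(1-\delta)^N$.
\item Every method, with any randomized or adaptive rule for choosing the indices, has worst-case error at least $c\,\theta_\rp^{2N/n}$.
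\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Independent sampling.} Work in either case, and let $\pi_j$ be the probability of block $j$. Let $\vm_k\in\RR^n$ have the entries
\[
\vm_k(j)=\sum\big\{\xi_{\alpha j}^2:\ \alpha\in\cS_k,\ \alpha j\notin\cS_k\big\}.
\]
By~\eqref{mass}, $\vone^\top\vm_k=(1-\theta)M_k$. The vector $\vm_0$ is a multiple of $\vone$.

Let $\vT$ have diagonal entries $v(1-v)/(V(1+U))$ and off-diagonal entries $u(1-u)/(V(1+U))$. Then $\vT\vone=\theta\vone$. Sampling $i$ replaces the words counted in $\vm_k(i)$ by their children. With $\vP=\operatorname{diag}(\pi)$, it follows that
\[
\EE\vm_{k+1}=\vQ\,\EE\vm_k,\qquad\vQ=\vI-\vP+\vT\vP.
\]
If some $\pi_j=0$, then $\vQ$ has the eigenvalue $1$. Otherwise $\vQ$ is similar to the symmetric matrix $\vI-\vP^{1/2}(\vI-\vT)\vP^{1/2}$, whose Rayleigh quotient at $\vP^{-1/2}\vone$ is
\[
1-\frac{n(1-\theta)}{\sum_j1/\pi_j}\ge1-\frac{1-\theta}{n}.
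\]
The matrix $\vQ^N$ has nonnegative entries, so their sum is at least its spectral radius. Hence
\[
\EE M_N=\frac{M_0}{n}\vone^\top\vQ^N\vone\ge\frac{M_0}{n}\Big(1-\frac{1-\theta}{n}\Big)^N.
\]
Lemma~\ref{lem:info}, applied in the case with the larger $\theta$, proves the first statement.

\textit{Arbitrary indices.} Work in case p and fix any sequence $i_1,\dots,i_N$. Draw an infinite random word whose first letter is uniform and whose later letters are uniform among the $n-1$ letters different from the preceding one. Let $Z$ be the length of its longest prefix in $\cS_N$. By~\eqref{xi}, for $\alpha\ne\emptyset$ the number $\xi_\alpha^2$ equals $M_0(1-\theta)\theta^{|\alpha|-1}$ times the probability that $\alpha$ is a prefix. Summing and using Jensen's inequality gives
\[
M_N=M_0\,\EE\theta^{Z}\ge M_0\,\theta^{\EE Z}.
\]

Extend the index sequence by repeating $1,\dots,n$. Match each letter of the random word to its first occurrence after the previous match. Different letters have different positive waiting times. So each waiting time has conditional mean at least $(1+\dots+(n-1))/(n-1)=n/2$. The index $Z+1$ is a bounded stopping time, and that letter is matched by position $N+n$. Therefore $\frac n2\,\EE(Z+1)\le N+n$. It follows that $M_N\ge M_0\theta^{2N/n+1}$ for every index sequence, and Lemma~\ref{lem:info} applies.
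\end{proof}

\subsection{The Optimal Rate}
Theorem~\ref{thm:upper}, Corollary~\ref{cor:par} and Theorem~\ref{thm:lower} together give the main result.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $\mu>0$, $L_f,L_h\ge0$ and $L_f+L_h>0$. There are $c,C>0$, depending only on these numbers, such that the minimax error under independent sampling satisfies
\[
c\,(1-\delta)^N\le\cE_N\le C\Big(1-\frac{n-1}{n}\,\delta\Big)^N\qquad\text{for all }N\ge0.
\]
If~\eqref{condP} or~\eqref{condG} holds, and in particular if $L_f=0$ or $L_h=0$, then
\[
c\,(1-\delta)^N\le\cE_N\le C\,(1-\delta)^N\qquad\text{for all }N\ge0.
\]
Here $\delta=\delta_\rp$ under~\eqref{condP} and $\delta=\delta_\rg$ under~\eqref{condG}. The base algorithm with uniform sampling attains the upper bounds.
\end{theorem}

We draw two consequences. The first concerns the question about larger stepsizes.

\begin{corollary}[Stochastic Chambolle--Pock]\label{cor:spdhg}
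Let $L_f=0$. The optimal rate under independent sampling is $1-\delta_\rp$, where
\[
\delta_\rp=\delta_{\mathrm{SPDHG}}(\kappa/\Gamma)\le\sqrt{\frac{n}{n-1}}\;\delta_{\mathrm{SPDHG}}(\kappa),\qquad\Gamma=\frac{n}{n-1}\cdot\frac{\kappa+1}{\kappa}.
\]
If $(n-4)\kappa>3n$, no method with independent sampling has the rate $1-\delta_{\mathrm{SPDHG}}(3\kappa/4)$.
\end{corollary}
\begin{proof}
The equality follows by comparing~\eqref{spdhg} with~\eqref{closed}. The inequality follows from
\[
n^2+\frac{(n-1)\kappa^2}{\kappa+1}\ge n^2+(n-1)(\kappa-1)\ge\frac{n-1}{n}(n^2+n\kappa).
\]
Finally, $\Gamma<4/3$ is equivalent to $(n-4)\kappa>3n$.
\end{proof}

In the analysis of~\cite{CERS}, the operator norm affects the rate only through the bound on the product of the stepsizes. Relaxing that bound by some factor, with the same contraction estimate, would divide $\kappa$ by this factor. In this sense $\Gamma$ is exactly the gain available from any change of the algorithm. The corollary concerns rates and does not determine the largest stepsizes for which SPDHG converges.

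\begin{corollary}[Ill-conditioned problems]\label{cor:ill}
Fix $n$, $L_f$ and $L_h$, and let $\mu\to0$. Then
\[
\delta\sim2\sqrt{\frac{\mu}{nL_{\mathrm{eff}}}},\qquad L_{\mathrm{eff}}=\max\Big\{\frac{n-1}{n}(L_f+L_h),\ \frac{4n}{3n+1}L_f\Big\}.
\]
For all sufficiently small $\mu$, condition~\eqref{condP} holds if $3n(n-2)L_h>(n+1)^2L_f$, and condition~\eqref{condG} holds if $(3n+1)^2L_h<3(n+1)^2L_f$.
\end{corollary}
\begin{proof}
By~\eqref{key}, $u$ and $v$ are $O(\sqrt m)$. The first equation in~\eqref{foc} gives $1-\theta=2nu+v+O(m)$. In case p, \eqref{key} then gives
\[
1-\theta\sim2nu,\qquad m\sim n(n-1)u^2,\qquad\frac{b(\theta,u)}{u^2}\to n(n-2),\qquad\frac{S(\theta,u)}{u^2}\to\frac{(n+1)^2}{3}.
\]
In case g, the second equation in~\eqref{foc} gives $1-\theta=(n-1)u+2v+O(m)$. Hence $v=(n+1)u+O(m)$, and
\[
1-\theta\sim(3n+1)u,\qquad m\sim n(3n+1)u^2,\qquad\frac{S(\theta,u)}{b(\theta,0)}\to\frac{3(n+1)^2}{(3n+1)^2}.
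\]
Substituting $m=n\mu/\bar L$ proves all the claims, including the second formula in~\eqref{closed}.
\end{proof}

As $n\to\infty$, $L_{\mathrm{eff}}$ tends to $\max\{L_f+L_h,\frac43L_f\}$, and both thresholds for $L_h/L_f$ tend to $1/3$. In this limit, access through gradients instead of proximal operators multiplies the condition number by $4/3$. The extra cost disappears once $L_h\ge L_f/3$. Table~\ref{table2} summarizes the results.

\begin{table}[!ht]
\centering
\begin{tabular}{lll}
\hline
setting & optimal $1-\rho$ & limit of $\sqrt{n/\mu}\,(1-\rho)$\\ \hline\hline
$L_f=0$ & $\delta_\rp$ & $2/\sqrt{L_h}$\\
$L_h=0$ & $\delta_\rg$ & $\sqrt{3/L_f}$\\
\eqref{condP} or \eqref{condG} & $\delta$ & $\min\{2/\sqrt L,\ \sqrt{3/L_f}\}$\\
all other cases & between $\frac{n-1}{n}\delta$ and $\delta$ & $\min\{2/\sqrt L,\ \sqrt{3/L_f}\}$\\ \hline
\end{tabular}
\caption{Optimal rates under independent sampling. In the last column, first $\mu\to0$ and then $n\to\infty$.}\label{table2}
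\end{table}

\section{Conclusions}
For problem~\eqref{pb} under independent sampling, a maximizer of the function~\eqref{ratio} supplies both the parameters of an algorithm and the weights of a hard problem on a tree. Their rates coincide in the setting of stochastic Chambolle--Pock, in the setting of stochastic gradient methods for finite sums, and for three functions under~\eqref{condP} or~\eqref{condG}. In the remaining cases the two values of $1-\rho$ differ by at most the factor $1-1/n$, and the exact rate is not determined here.

The main question left open concerns other sampling rules. When $L_f=0$ and $\kappa/n\to\infty$, we have $-\log\theta_\rp\sim n\delta_\rp$. The second part of Theorem~\ref{thm:lower} then shows that no rule can reduce the number of iterations by more than a factor tending to two. We do not know whether reshuffling or adaptive sampling achieves part of this factor for large $n$. When $\kappa\ll n$, repeated full passes are known to gain a logarithmic factor~\cite{HLOY}. Blocks with different constants and problems without strong convexity also remain to be treated.

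\end{document}
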